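# Partial-Synchronous Log-Linear Learning in Every Potential Game, with an Optimal Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-synchronous binary log-linear learning (P-SBLLL) lets players with constrained action sets revise simultaneously. Its existing guarantees require separable utilities, or identical interests together with a monotone potential. We change its acceptance step in a way that has no effect on separable games. The new rule makes exactly the potential maximizers stochastically stable in every finite potential game, for arbitrary fixed revision probabilities. If each of the $N$ players interacts with at most $\Delta$ others at any profile, a suitable revision probability multiplies the spectral gap of asynchronous learning by order $N/(\Delta+1)$, at every temperature. We then characterize the local acceptance rules that always select potential maximizers, and show that none of them has a better worst-case speed-up. For unmodified P-SBLLL, we find the sharp rate at which revision probabilities must vanish.

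## 1 Introduction

Potential games are a standard model for distributed optimization, and Log-Linear Learning (LLL) is a standard way to steer such games toward maximizers of the potential (Blume, 1993). Classical LLL lets one player move at a time and gives that player its whole action set. Marden and Shamma (2012) relaxed each requirement. Their Binary LLL (BLLL) handles constrained action sets. Their synchronous LLL selects potential maximizers when players revise independently with probability $e^{-m/\tau}$, where $\tau$ is the temperature and $m$ is sufficiently large. Each move then takes an exponentially long time. With fixed revision probabilities, selection can fail (Ferrari et al., 1993; Alós-Ferrer and Netzer, 2010). The finite-time guarantees of Maddux et al. (2024) concern asynchronous play.

Hasanbeig and Pavel (2018) proposed P-SBLLL, which combines constrained action sets with fixed, action-dependent revision probabilities. They proved that it selects potential maximizers when each utility depends only on its owner's action, that is, when utilities are *separable*. Their main theorem for other games needs two further hypotheses. The first compares the utilities of different players; applied to two equal actions, it gives $u^i\ge u^j$ for all $i,j$, so it forces identical interests. The second is that the potential is non-decreasing. The speed advantage over BLLL is supported by simulations.

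Parallel updates have also been studied in sampling. It is well known that non-interacting variables can be updated together, and Xu et al. (2012) used this idea in games. Feng et al. (2017) proved that updating random independent sets mixes in $O(\Delta\log N)$ rounds under Dobrushin's condition, which is a high-temperature hypothesis. Lee (2024) proved a $k$-fold gain in spectral gap at any temperature, for a chain that resamples $k$ possibly interacting variables jointly. Feng et al. (2021) simulate a sequential chain by a protocol that exchanges lists of future proposals. They note a speed-up of order $N/\Delta$ in general and obtain order $N$ under a Lipschitz condition. In our setting, players remember only their current actions and decide independently, using their own utilities.

The contributions are as follows.

- We introduce guarded P-SBLLL. It selects exactly the potential maximizers with no assumption of separability, identical interests or monotonicity. With a common revision probability $p\le 1/(\Delta+1)$, its spectral gap is at least $Np/45$ times that of BLLL at every temperature (Theorem 1).
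- We give a necessary and sufficient condition for a local acceptance rule to select potential maximizers in all potential games (Theorem 2).
- We deduce that the factor $N/(\Delta+1)$ is optimal, up to an absolute constant, among all such rules (Theorem 3).
- We show that unmodified P-SBLLL selects exactly the potential maximizers when its revision probabilities are scaled by $e^{-m/\tau}$ with $m\ge\min\{U,2\kappa\}$. Here $U$ is the range of the utilities and $\kappa$ measures non-separability. The threshold is sharp (Theorem 4).

## 2 Background

### 2.1 Potential Games

Let $\mathcal I$ be a set of $N$ players. Player $i$ has a finite action set $\mathcal A^i$ with at least two elements, and a utility $u^i$ on $\mathcal A=\prod_i\mathcal A^i$. The game has *potential* $\Phi$ if every unilateral change by player $i$ changes $u^i$ and $\Phi$ by the same amount (Monderer and Shapley, 1996).

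A player at action $a$ can move only to the constrained set $\mathcal A^i_c(a)\subseteq\mathcal A^i$, and has revision probability $rp^i(a)$. All games in this paper are finite potential games that satisfy the three basic assumptions of Hasanbeig and Pavel (2018).

**Assumption 1.** Each player can get from any action to any other by a sequence of constrained moves.

**Assumption 2.** $b\in\mathcal A^i_c(a)$ if and only if $a\in\mathcal A^i_c(b)$.

**Assumption 3.** $0<rp^i(a)<1$ for all $i$ and $a$.

### 2.2 Learning in Games

For $\tau>0$, put $\epsilon=e^{-1/\tau}$ and $\sigma(x)=1/(1+\epsilon^{x})$, with $\sigma(-\infty)=0$. In BLLL, one uniformly chosen player draws $b$ uniformly from its constrained set and accepts it with probability $\sigma(u^i(b,\alpha^{-i})-u^i(\alpha))$. We write $B$ for the resulting transition matrix.

A partial-synchronous round from the profile $\alpha$ has two steps.

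1. Independently, each player $i$ wakes with probability $rp^i(\alpha^i)$ and then draws $\beta^i$ uniformly from $\mathcal A^i_c(\alpha^i)$. A sleeping player has $\beta^i=\alpha^i$. We call $\beta$ the *trial* and the members of $T=\{i:\beta^i\ne\alpha^i\}$ the *candidates*.
2. Independently, each candidate adopts $\beta^i$ with probability $\sigma(D^i)$, where $D^i$ is its *score*.

P-SBLLL uses the score
$$D^i=u^i(\beta)-u^i(\alpha). \tag{1}$$

For $S\subseteq T$, let $\alpha_S$ be the profile that agrees with $\beta$ on $S$ and with $\alpha$ elsewhere. For $i\in T$ and $S\subseteq T\setminus\{i\}$, define the gain
$$g^i(S)=u^i(\alpha_{S\cup\{i\}})-u^i(\alpha_S)=\Phi(\alpha_{S\cup\{i\}})-\Phi(\alpha_S).$$

Under every rule below, a lone candidate has score $g^i(\emptyset)$. The transition matrix $P$ is therefore irreducible and aperiodic. Let $\pi$ be its stationary law.

**Definition 1 (Stochastic stability).** A profile $\alpha$ is stochastically stable if $\lim_{\tau\to0}\pi(\alpha)>0$ (Young, 1993).

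The limit exists for our chains because $\pi(\alpha)$ is a ratio of finite linear combinations of real powers of $\epsilon$.

**Definition 2 (Gap).** With the inner product of $L^2(\pi)$, let
$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2 .$$
Then $\operatorname{gap}(P)$ is the minimum of $\mathcal E(f)/\operatorname{Var}_\pi f$ over non-constant $f$.

If $P$ is reversible with non-negative eigenvalues, its law after $n$ rounds from $\alpha$ is within $\pi(\alpha)^{-1/2}e^{-n\operatorname{gap}(P)}$ of $\pi$ in total variation.

**Definition 3 (Interaction degree).** Distinct players $i,j$ interact at $\alpha$ if $g^i(S\cup\{j\})\ne g^i(S)$ for some trial from $\alpha$ with $i,j\in T$ and some $S\subseteq T\setminus\{i,j\}$. Let $\Gamma^i(\alpha)$ be the set of players that interact with $i$ at $\alpha$, and let $\Delta=\max_{i,\alpha}|\Gamma^i(\alpha)|$.

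Interaction is symmetric, since $g^i(S\cup\{j\})-g^i(S)=g^j(S\cup\{i\})-g^j(S)$. The interacting pairs may change with the profile. Deleting non-interacting players from $S$ one at a time gives
$$g^i(S)=g^i(S\cap\Gamma^i(\alpha)). \tag{2}$$

## 3 Guarded Partial-Synchronous Binary Log-Linear Learning

Call a candidate $i$ *free* if $g^i(S)$ has the same value for all $S\subseteq T\setminus\{i\}$. Let $F$ be the set of free candidates. *Guarded P-SBLLL* uses the score
$$D^i=\begin{cases}g^i(\emptyset),& i\in F,\\ -\infty,& i\notin F.\end{cases} \tag{3}$$

A player can compute (3) from its own utility function, the current profile and the trial. If utilities are separable, every candidate is free and (3) equals (1).

By (2), for a given $\alpha$, whether $i$ is free depends only on $\beta^i$ and on the $\beta^j$ with $j\in\Gamma^i(\alpha)$. A candidate is always free when all players in $\Gamma^i(\alpha)$ sleep. A candidate who knows $\Gamma^i(\alpha)$ need only inspect the subsets of $T\cap\Gamma^i(\alpha)$. When revision probabilities are at most $1/(\Delta+1)$, the expected number of these subsets is at most $e$.

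### 3.1 Guarded P-SBLLL's Convergence Analysis

Put $\nu^i(a)=|\mathcal A_c^i(a)|/rp^i(a)$ and define
$$\pi(\alpha)\propto e^{\Phi(\alpha)/\tau}\prod_{i}\nu^i(\alpha^i). \tag{4}$$
In this section $\alpha$ is drawn from (4) and $\beta$ is a trial from $\alpha$. Let $Q^i=\{\alpha^i,\beta^i\}$ and $Q=\prod_iQ^i$. The first lemma is a standard auxiliary-variable argument, applied to the box $Q$.

**Lemma 1.** *The set $F$ is determined by $Q$. Let $W=(Q,(\alpha^j)_{j\notin F})$. Guarded P-SBLLL is reversible with respect to (4), has non-negative eigenvalues, and satisfies*
$$\mathcal E(f)=\mathbb E\big[(f(\alpha)-\mathbb E[f(\alpha)\mid W])^2\big]. \tag{5}$$

**Proof:** Let $q^i(a,b)$ be the probability that $\beta^i=b$ when $\alpha^i=a$. The pair $(\alpha,Q)$ determines $\beta$, and its probability is proportional to
$$e^{\Phi(\alpha)/\tau}\prod_i\nu^i(\alpha^i)\,q^i(\alpha^i,\beta^i).$$
If $|Q^i|=2$, the $i$th factor equals $1$, and by Assumption 2 this holds whichever element of $Q^i$ is $\alpha^i$. If $|Q^i|=1$, the factor is determined by $Q^i$. Thus, given $Q$, the law of $\alpha$ is proportional to $e^{\Phi/\tau}$ on $Q$.

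Player $i$ is free exactly when $|Q^i|=2$ and the increment of $\Phi$ in direction $i$ is constant over $Q$. This is a property of $Q$ alone. It also shows that, on $Q$,
$$\Phi(x)=\sum_{i\in F}\phi_i(x^i)+\psi\big((x^j)_{j\notin F}\big)$$
for some functions $\phi_i$ and $\psi$. Given $W$, the coordinates in $F$ are therefore independent, with laws proportional to $e^{\phi_i/\tau}$ on $Q^i$.

Rule (3) draws the new coordinates from exactly these laws, whatever their old values were. Hence $\alpha$ and the next profile are independent and identically distributed given $W$. This proves reversibility and the identity $\langle f,Pf\rangle=\mathbb E\big[\mathbb E[f\mid W]^2\big]\ge0$, from which (5) follows. $\square$

The next lemma shows that simultaneous moves produce a proportional gain in convergence rate.

**Lemma 2.** *Suppose $rp^i\equiv p\le 1/(\Delta+1)$, and let $L=Np(I-B)$. Then $L$ is self-adjoint and non-negative on $L^2(\pi)$, $Np\operatorname{gap}(B)\le1$, and for every $f$,*
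$$\mathcal E(f)\ge\langle f,L(L+44I)^{-1}f\rangle. \tag{6}$$

**Proof:** For $h:\mathcal A\to\mathbb R$, define
$$\xi_i=\xi_i(h)=h(\alpha)-\mathbb E[h(\alpha)\mid Q^i,\alpha^{-i}].$$
As in Lemma 1, the law of $\alpha^i$ given $(Q^i,\alpha^{-i})$ is proportional to $e^{\Phi/\tau}$ on $Q^i$. So $\xi_i=0$ for $i\notin T$, and
$$\xi_i=\sigma(g^i(\emptyset))\,\big(h(\alpha)-h(\beta^i,\alpha^{-i})\big)\qquad\text{for } i\in T.$$
In particular, $\xi_i$ depends only on $(\alpha,\beta^i)$. By the definition of $B$ and the orthogonality property of conditional expectation,
$$\sum_i\mathbb E[\xi_i\mid\alpha]=Lh(\alpha),\qquad \langle f,Lh\rangle=\sum_i\mathbb E[\xi_i(f)\,\xi_i(h)]. \tag{7}$$
Thus $L$ is self-adjoint and non-negative, and $B$ also has stationary law $\pi$. If $h$ is non-constant and depends only on coordinate $i$, then $\langle h,Lh\rangle=\mathbb E\xi_i^2\le\operatorname{Var}_\pi h$. This gives $Np\operatorname{gap}(B)\le1$.

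*A test variable.* For $i\in T$, let $s_i=\Pr(i\in F\mid\alpha,\beta^i)$. Then $s_i\ge(1-p)^\Delta\ge1/e$. Define
$$Z=\sum_{i\in F}\xi_i/s_i .$$
Given $(\alpha,\beta^i)$, the joint law of the sets $Q^j$, $j\ne i$, depends only on $\alpha^{-i}$. Since $F$ is determined by $Q$, it follows that $s_i$ is a function of $(Q^i,\alpha^{-i})$. It also follows that $\mathbb E[\xi_i\mid Q,\alpha^{-i}]=0$. When $i\in F$, the pair $(Q,\alpha^{-i})$ determines $W$. Consequently
$$\mathbb E[Z\mid W]=0,\qquad \mathbb E[Z\mid\alpha]=Lh(\alpha), \tag{8}$$
where the second identity uses (7) and the definition of $s_i$.

*Its variance.* We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). It states that if $Z$ is a function of independent variables and each $Z_l$ is a function of all but the $l$th, then $\operatorname{Var}Z\le\sum_l\mathbb E(Z-Z_l)^2$.

Condition on $\alpha$, so that the $\beta^l$ are independent. Let $Z_l$ be the value of $Z$ when $\beta^l$ is replaced by $\alpha^l$. This replacement does nothing unless $l\in T$. It can change whether $i\ne l$ is free only if $i\in\Gamma^l(\alpha)$. Therefore
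$$|Z-Z_l|\le e\,(|\xi_l|+Y_l),\qquad Y_l=\mathbf 1_{\{l\in T\}}\sum_{i\in\Gamma^l(\alpha)}|\xi_i|.$$
Put $v_i=\mathbb E[\xi_i^2\mid\alpha]$. Since $\Pr(i\in T\mid\alpha)\le p$, Cauchy–Schwarz gives $\mathbb E[|\xi_i|\mid\alpha]\le\sqrt{pv_i}$. By independence,
$$\mathbb E[Y_l^2\mid\alpha]\le p\Big[\sum_{i\in\Gamma^l(\alpha)}v_i+\Big(\sum_{i\in\Gamma^l(\alpha)}\sqrt{pv_i}\Big)^2\Big]\le p(1+p\Delta)\sum_{i\in\Gamma^l(\alpha)}v_i .$$
Each $i$ lies in at most $\Delta$ of the sets $\Gamma^l(\alpha)$, and $p\Delta\le1$. Hence $\sum_l\mathbb E[Y_l^2\mid\alpha]\le2\sum_iv_i$. Minkowski's inequality now yields
$$\operatorname{Var}(Z\mid\alpha)\le e^2(1+\sqrt2)^2\sum_iv_i\le44\sum_iv_i .$$
Together with (7) and (8), this gives
$$\mathbb EZ^2\le\langle Lh,Lh\rangle+44\langle h,Lh\rangle. \tag{9}$$

*The comparison.* Apply $x^2\ge2xz-z^2$ in (5) with $z=Z$. By (8) and (9),
$$\mathcal E(f)\ge2\langle f,Lh\rangle-\langle h,L(L+44I)h\rangle .$$
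The choice $h=(L+44I)^{-1}f$ proves (6). $\square$

**Theorem 1.** *Let all players follow guarded P-SBLLL in a finite potential game satisfying Assumptions 1–3.*

*(a) The stationary law is (4). The stochastically stable states are exactly the potential maximizers.*

*(b) If $rp^i\equiv p\le1/(\Delta+1)$, then at every temperature*
$$\operatorname{gap}(P)\ge\frac{Np}{45}\operatorname{gap}(B).$$

**Proof:** Part (a) follows from Lemma 1, because the $\nu^i$ are positive and independent of $\tau$.

For (b), let $\lambda=Np\operatorname{gap}(B)\le1$. On functions of mean zero, all eigenvalues of $L$ are at least $\lambda$. Since $x/(x+44)$ is increasing, (6) gives $\operatorname{gap}(P)\ge\lambda/(\lambda+44)\ge\lambda/45$. $\square$

## 4 Local Acceptance Rules

The guard is one of many possible extensions of the separable case. We now determine which extensions work. To cover vanishing revision probabilities as well, fix an exponent $m\ge0$ and let player $i$ wake with probability $rp^i(\alpha^i)\epsilon^m$. Fixed revision probabilities correspond to $m=0$.

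**Definition 4 (Local rule).** A local rule computes $D^i\in[-\infty,\infty)$ from $i$, $T$ and the table $(u^i(\alpha_S))_{S\subseteq T}$, in the same way in every game and at every temperature. It must agree with (1) whenever $u^i(\alpha_S)$ depends only on whether $i\in S$. The rule is *sound at exponent $m$* if, in every game, all stochastically stable states maximize the potential.

Both (1) and (3) are local rules.

### 4.1 Convergence Analysis

Below, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on $\tau$. Put
$$r^i=\max\{-D^i,0\},\qquad \bar r^i=\max\{D^i,0\},\qquad H=\max\Phi-\Phi .$$
A candidate accepts with probability $\asymp\epsilon^{r^i}$ and rejects with probability $\asymp\epsilon^{\bar r^i}$. So the probability that a given trial is drawn and exactly the players in $S$ accept is $\asymp\epsilon^R$, where the *resistance* is
$$R=m|T|+\sum_{i\in S}r^i+\sum_{i\in T\setminus S}\bar r^i . \tag{10}$$

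For $x\ne y$, stationarity implies
$$\pi(y)\,(1-P(y,y))\ge\pi(x)P(x,y). \tag{11}$$
Since $1-P(y,y)\lesssim\epsilon^m$, a move from $x$ to $y$ of resistance $R$ gives
$$\pi(y)\gtrsim\pi(x)\,\epsilon^{R-m}. \tag{12}$$

The relevant condition is that every group of candidates pays for the loss it could cause:
$$\Phi(\alpha)-\Phi(\alpha_S)\le m(|T|-1)+\sum_{i\in S}r^i \tag{C}$$
for all $\alpha$, all trials with $T\ne\emptyset$, and all $S\subseteq T$. The proof of sufficiency uses weak reversibility (Hajek, 1988) and the balance of flows across cuts (Connors and Kumar, 1989).

**Proposition 1.** *If (C) holds in a given game, then $\pi(\alpha)\asymp\epsilon^{H(\alpha)}$ for all $\alpha$. In particular, the stochastically stable states are exactly the potential maximizers.*

**Proof:** Let $w(\alpha)=\pi(\alpha)\epsilon^{-H(\alpha)}$, and fix a non-empty proper subset $X$ of $\mathcal A$. Call two profiles *linked* if they differ by one constrained move of one player. Let $\eta$ be the minimum of $\max\{H(x),H(y)\}$ over linked pairs with $x\in X$ and $y\notin X$. Such pairs exist by Assumption 1.

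For a minimizing pair, the lone move from $x$ to $y$ has resistance $m+\eta-H(x)$. The stationary flow out of $X$ is thus $\gtrsim\epsilon^{m+\eta}\min_Xw$.

Now consider any move from $\alpha\notin X$ to $\alpha_S\in X$, with resistance $R$. Adding the members of $S$ one at a time gives a path of linked profiles that enters $X$. Hence $H(\alpha_{S'})\ge\eta$ for some $S'\subseteq S$. By (10) and (C),
$$H(\alpha)+R\ge H(\alpha)+m|T|+\sum_{i\in S'}r^i\ge m+H(\alpha_{S'})\ge m+\eta .$$
The flow into $X$ is therefore $\lesssim\epsilon^{m+\eta}\max_{\mathcal A\setminus X}w$.

The two flows are equal, so $\min_Xw\le C\max_{\mathcal A\setminus X}w$, with one constant $C\ge1$ for all $X$ and $\tau$. Let $X$ consist of the $k$ profiles with the largest values of $w$, for each $k$ in turn. This gives $\max w\le C^{|\mathcal A|}\min w$. Finally, $\sum_\alpha w(\alpha)\epsilon^{H(\alpha)}=1$ and $\min H=0$ imply $\min w\le1$ and $\max w\ge1/|\mathcal A|$. Hence $w\asymp1$. $\square$

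**Theorem 2.** *A local rule is sound at exponent $m$ if and only if (C) holds in every game.*

**Proof:** Sufficiency is Proposition 1. For necessity, suppose the rule is sound and take any trial in any game. Its tables $v^i(X)=u^i(\alpha_X)$, for $X\subseteq T$, form a two-action game with potential $\phi(X)=\Phi(\alpha_X)-\Phi(\alpha)$.

*Step 1.* We claim that for every two-action potential game $(v^i)_{i\in T}$, normalized by $\phi(\emptyset)=0$, and every $S\subseteq T$,
$$-\phi(S)\le c:=m(|T|-1)+\sum_{i\in S}r^i+\sum_{i\in T\setminus S}\bar r^i . \tag{13}$$
Here the scores are those that the rule assigns to the tables $v^i$.

Suppose instead that $\phi(S)+c<0$. Then $c$ is finite and $S\ne\emptyset$. Choose $M>\max\phi$ and put $K=M+c$. We build a game on $T\cup\{o\}$, where $o$ is a new player.

Player $o$ has an action $z\in\{0,1,2,3\}$ and can move to adjacent values. Each $i\in T$ switches between being inside and outside a set $X\subseteq T$. All $rp^i$ equal $1/2$. The potential and the utilities of the players in $T$ are as follows, where $\triangle$ denotes symmetric difference.

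| $z$ | $\Phi(z,X)$ | $u^i(z,X)$ |
|---|---|---|
| $0$ | $M-\lvert X\rvert$ | $-\mathbf 1_{\{i\in X\}}$ |
| $1$ | $\phi(X)$ | $v^i(X)$ |
| $2$ | $\phi(S)-K\lvert X\triangle S\rvert$ | $-K\,\mathbf 1_{\{i\in X\triangle S\}}$ |
| $3$ | $\phi(S)+K-K\lvert X\triangle S\rvert$ | $-K\,\mathbf 1_{\{i\in X\triangle S\}}$ |

Set $u^o(z,X)=\Phi(z,X)-\Phi(3,X)$. Then $\Phi$ is a potential. Since $\phi(S)+K<M$, its only maximizer is $(0,\emptyset)$. Soundness gives $\pi(0,\emptyset)\to1$.

The successive moves
$$(0,\emptyset)\to(1,\emptyset)\to(1,S)\to(2,S)\to(3,S)$$
can be made with resistances $m+M$, $m+c$, $m$ and $m$. Applying (12) to the first three gives $\pi(2,S)\gtrsim\epsilon^K$.

Every trial from $(3,S)$ keeps $z$ in $\{2,3\}$, where all utilities are separable. By Definition 4, every candidate in such a trial has score $-K$. So $(3,S)$ is left with probability $\lesssim\epsilon^{m+K}$, and (11) gives $\pi(3,S)\gtrsim1$. This contradicts soundness and proves (13).

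*Step 2.* It remains to remove the rejection terms. Fix $j\in T\setminus S$ and subtract $\Lambda\mathbf 1_{\{j\in X\}}$ from both $v^j$ and $\phi$. The other tables, and hence the other scores, do not change. Applying (13) to the set $\{j\}$ in this game gives
$$\Lambda-\phi(\{j\})\le m(|T|-1)+r^j_\Lambda+\sum_{l\in T\setminus\{j\}}\bar r^l ,$$
where the subscript refers to the modified table. The $\bar r^l$ are finite. So for large $\Lambda$ we have $r^j_\Lambda>0$, and therefore $\bar r^j_\Lambda=0$.

Now make this modification for all $j\in T\setminus S$ at once. Each score depends only on its owner's table, so all rejection terms in (13) vanish. The value $\phi(S)$ and the $r^i$ with $i\in S$ are unchanged. Thus (13) becomes (C). $\square$

Theorem 2 also supplies rules that let interacting players move together. For $i\in S\subseteq T$, let $\mathrm{Sh}^i(S)$ be the average of $g^i(\text{predecessors of }i)$ over all orderings of $S$. This is the value of Shapley (1953), and telescoping gives $\sum_{i\in S}\mathrm{Sh}^i(S)=\Phi(\alpha_S)-\Phi(\alpha)$. The local rule
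$$D^i=\min_{S:\ i\in S\subseteq T}\mathrm{Sh}^i(S)$$
therefore satisfies (C) with $m=0$. It is continuous in the payoffs.

### 4.2 Optimality of the Convergence Rate

Even these more permissive rules cannot improve the order of Theorem 1(b).

**Theorem 3.** *Let $d=2k+1\ge3$ divide $N$. There is an $N$-player congestion game with $\Delta=d-1$ such that, for every $m\ge0$, every local rule sound at exponent $m$, and every constant $rp^i\equiv p\in(0,1)$,*
$$\limsup_{\tau\to0}\frac{\operatorname{gap}(P)}{\operatorname{gap}(B)}\le\frac{4N}{\Delta+1}.$$

**Proof:** Split the players into groups of size $d$. Each player has actions $0$ and $1$, with $\mathcal A_c^i(a)=\{1-a\}$. Its utility is minus the number of members of its group who use its action. If $\ell_G$ members of group $G$ use action $1$, then
$$\Phi=-\sum_G(\ell_G-d/2)^2$$
is a potential, and $\Delta=d-1$. The maximizers are the profiles in which every $\ell_G$ is $k$ or $k+1$.

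Flipping all actions preserves the utilities, and hence preserves $P$. So $\operatorname{Var}_\pi(\alpha^i)=1/4$ for every $i$.

Suppose $\alpha$ is a maximizer and $i,j$ are candidates from the same group. One of the profiles $\alpha_{\{i\}}$, $\alpha_{\{j\}}$, $\alpha_{\{i,j\}}$ has group load $k-1$ or $k+2$, and thus potential $\Phi(\alpha)-2$. By Theorem 2 and (10), both players move with probability $\lesssim\epsilon^2$. By soundness, $\pi$ concentrates on maximizers. The expected number of players of one group who move in a stationary round is therefore at most $1+o(1)$.

For $f(\alpha)=\alpha^i$ we have $\mathcal E(f)=\frac12\Pr(i\text{ moves})$. Choosing the group member least likely to move gives
$$\operatorname{gap}(P)\le 2/d+o(1).$$

Next, $N(I-B)$ is a sum of copies of one operator $L_0$, each acting on the coordinates of one group. So $N\operatorname{gap}(B)$ is the second smallest eigenvalue of $L_0$. As $\tau\to0$, the rates of flips that raise, preserve and lower $\Phi$ tend to $1$, $1/2$ and $0$ respectively. Only flips between loads $k$ and $k+1$ preserve $\Phi$.

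Ordered by potential, the limit of $L_0$ is thus block triangular. Each non-maximizer gives a $1\times1$ block with entry at least $1$. The maximizers give one half of the Laplacian of the inclusion graph between the $k$-subsets and the $(k+1)$-subsets of a $d$-set.

This graph is $(k+1)$-regular and is the bipartite double of the Kneser graph $K(2k+1,k)$. The latter has adjacency eigenvalues $(-1)^j(k+1-j)$ for $0\le j\le k$, and the eigenvalue $k+1$ is simple (Godsil and Royle, 2001, Section 9.4). The two smallest Laplacian eigenvalues of the double are therefore $0$ and $1$. By continuity of eigenvalues, $\operatorname{gap}(B)\to1/(2N)$, which proves the claim. $\square$

### 4.3 Unmodified P-SBLLL

We return to the score (1). Define
$$U=\max_i\,(\max u^i-\min u^i),\qquad \kappa=\max\,|u^i(\alpha^i,\beta^{-i})-u^i(\alpha)|,$$
where the second maximum is over all $i$, all $\alpha$ and all trials $\beta$ from $\alpha$. Separable games have $\kappa=0$, so the next theorem contains the separable result of Hasanbeig and Pavel (2018). The use of an exponent $m$ is due to Marden and Shamma (2012).

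**Theorem 4.** *Let the players use the score (1) and wake with probabilities $rp^i(\alpha^i)\epsilon^m$.*

*(a) If $m\ge\min\{U,2\kappa\}$, the stochastically stable states are exactly the potential maximizers.*

*(b) If $0\le m<\min\{U_0,2\kappa_0\}$, some two-player game with $U\le U_0$ and $\kappa\le\kappa_0$ has a stochastically stable state that does not maximize the potential.*

**Proof:** (a) By Proposition 1, it suffices to verify (C). Let $t=|T|$, let $S=\{i_1,\dots,i_s\}$ be non-empty, and put $x_j=\alpha_{\{i_1,\dots,i_j\}}$, so that $x_0=\alpha$. The loss is
$$J:=\Phi(\alpha)-\Phi(\alpha_S)=\sum_{j=1}^s\big[u^{i_j}(x_{j-1})-u^{i_j}(x_j)\big].$$

Since $r^i\ge u^i(\alpha)-u^i(\beta)$,
$$J-\sum_{i\in S}r^i\le\sum_{j=1}^s\Big(\big[u^{i_j}(x_{j-1})-u^{i_j}(\alpha)\big]+\big[u^{i_j}(\beta)-u^{i_j}(x_j)\big]\Big).$$
The profile $x_{j-1}$ is a trial from $\alpha$ in which $i_j$ stays put. By Assumption 2, $x_j$ is a trial from $\beta$ in which $i_j$ stays put. So each of the $2s$ brackets is at most $\kappa$. The first bracket is zero, and the last is zero if $s=t$. The sum is thus at most $2\kappa(t-1)$, which proves (C) when $m\ge2\kappa$.

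Now let $m\ge U$, and add constants so that every utility lies in $[0,U]$. If $s<t$, then $J\le(t-1)U$. If $s=t=1$, then $J\le r^{i_1}$. If $s=t\ge2$, bound the first term of $J$ by $u^{i_1}(\alpha)$, the last by $U-u^{i_t}(\beta)$, and the others by $U$. Averaging over the orderings of $T$ gives
$$J\le(t-1)U+\frac1t\sum_{i\in T}\big[u^i(\alpha)-u^i(\beta)\big]\le(t-1)U+\sum_{i\in T}r^i .$$
So (C) holds in every case.

(b) Scaling the utilities, $m$ and $\tau$ by a common factor leaves the chain unchanged. We may therefore assume $\min\{U_0,2\kappa_0\}=2$. Give each player the actions $0,1,2$, with moves between adjacent values. For $\{i,j\}=\{1,2\}$, let
$$u^i(\alpha)=\mathbf 1_{\{\alpha^i=0\}}-\mathbf 1_{\{\alpha^j=0\}}+m\,\mathbf 1_{\{\alpha^j=2\}}\big(\mathbf 1_{\{\alpha^i=2\}}-\tfrac12\big).$$
Since $m<2$, we have $U=2$ and $\kappa=1$. The potential
$$\Phi(\alpha)=\mathbf 1_{\{\alpha^1=0\}}+\mathbf 1_{\{\alpha^2=0\}}+m\,\mathbf 1_{\{\alpha=(2,2)\}}$$
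has $(0,0)$ as its only maximizer.

Suppose $\pi(0,0)\to1$. The trial $(1,1)$ from $(0,0)$ gives both players score zero. The moves
$$(0,0)\to(1,1)\to(2,1)\to(2,2)$$
can thus be made with resistances $2m$, $m$ and $m$. By (12), $\pi(2,1)\gtrsim\epsilon^m$.

Leaving $(2,2)$ requires either two candidates, or a lone candidate who accepts a loss of $m$. This has probability $\lesssim\epsilon^{2m}$. By (11), $\pi(2,2)\gtrsim1$, which is a contradiction. $\square$

## 5 Case Study

Consider the multi-robot coverage problem of Hasanbeig and Pavel (2018), without its history-dependent flags and movement costs. A robot's utility is the worth of the cells that it alone senses. The total worth of all sensed cells is a potential. These utilities are not separable, since one robot can reduce another's utility by approaching it.

Suppose each cell can be sensed by at most $b\ge2$ robots, as happens when robots have overlapping patrol zones. Suppose also that a robot can sense at most $c$ cells in total from its current position and the positions one move away. Its gain depends only on which of those cells other robots sense, so $\Delta\le c(b-1)$. With $p=1/(bc)$, Theorem 1 shows that guarded P-SBLLL selects exactly the optimal configurations and satisfies
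$$\operatorname{gap}(P)\ge\frac{N}{45\,bc}\operatorname{gap}(B).$$
For fixed $b$ and $c$, the speed-up is linear in the number of robots, for every worth distribution and every temperature.

A small example shows that the unmodified rule can fail at $m=0$ even with identical interests. Two robots either watch a target (action $1$) or do not (action $0$), and
$$u^1=u^2=\Phi=\max\{\alpha^1,\alpha^2\}.$$
From $(1,1)$, a lone move to $(1,0)$ has score zero. From $(1,0)$, the trial $(0,1)$ gives both robots score zero under (1). With probability $1/4$, the first accepts and the second rejects, which produces $(0,0)$. The profile $(0,1)$ is symmetric. By (12), $\pi(0,0)\gtrsim\pi(\alpha)$ for every $\alpha$, so the unique minimizer is stochastically stable.

This potential is non-decreasing in each action. Under that reading of their monotonicity hypothesis, the non-separable theorem of Hasanbeig and Pavel (2018) does not hold for independent acceptance. Their transition formula counts only rounds in which all awake players accept, whereas (10) includes partial acceptance. Under the guard, neither robot is free in the offending trial.

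## 6 Conclusion

Simultaneous revision at fixed probabilities, with constrained action sets, is compatible with potential maximization in every finite potential game. Guarded P-SBLLL achieves this with an explicit stationary law. It improves the spectral gap of BLLL by order $N/(\Delta+1)$, the best worst-case order available to a sound local rule. Condition (C) describes all sound local rules, and for the original score it gives the sharp revision exponent $\min\{U,2\kappa\}$.

The guard requires players to evaluate their own utilities at profiles that have not been played. The optimality result concerns local rules, and does not cover protocols with additional memory or communication.
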